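# The Exact Error and Sharp Threshold of Wasserstein Projection Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein projection pursuit looks for the directions in which a data cloud is farthest from a standard Gaussian in 2-Wasserstein distance. It is known to approximate a hidden non-Gaussian subspace when the ratio $\gamma$ of dimension to sample size is small enough. We determine how far this guarantee extends. For Gaussian noise, every signal with a finite second moment and every $\gamma>0$, we compute the limiting maximum of the empirical index and locate its maximiser. The answer is to add $\sqrt\gamma$ times the length of a direction's noise component to its population index, and then maximise. This gives an explicit threshold above which all recovered directions are asymptotically orthogonal to the signal. For standardised subgaussian signals the transition is discontinuous. For independent $\pm1$ sources, the whole subspace is recovered without error when $\gamma<2-2\sqrt{2/\pi}$ and is missed entirely when $\gamma$ is larger.

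## 1 Introduction

Projection pursuit searches a data set for directions that maximise an index of interest [FT74]. When the dimension $p$ is comparable to the sample size $n$, the search also fits noise, and the best direction in the sample differs from the best direction in the population. For Principal Component Analysis (PCA) this effect is known exactly. There is a critical value of $p/n$, and below it the leading direction makes an explicit angle with the signal [BBP05, Pau07].

PCA cannot see a signal with the same variance as the noise. For such signals, Mukherjee, Mukherjee and Ghoshdastidar [MMG23] use as index the 2-Wasserstein distance from the projected sample to a standard Gaussian. They show that successive orthogonal maximisers have noise components of length at most $2/\mathrm{SNR}$, for a certain signal-to-noise ratio SNR. Their result requires $p/n$ to converge to a sufficiently small, unspecified constant. It leaves open where the method stops working and what its error actually is.

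The sharpest earlier results concern pure noise. Following [DF84, BKN18], Montanari and Zhou [MZ22] proved that the largest index of a Gaussian sample tends to $\sqrt\gamma$ when $p/n\to\gamma$. It is attained by a top singular vector. They also gave a Wasserstein outer bound in a supervised model. The projections of pure noise that algorithms can find are studied in [MZ24, HSS26]. For general data, [BM22] gives optimal worst-case rates for the uniform Wasserstein error of projections, and [JBB26, LAH26] develop the index for independent component analysis. None of these results determines the maximiser at fixed $\gamma$ when a signal is present.

**Our contributions.** We find the limiting maximum and the limiting error of the leading direction, with no assumption on the signal beyond a second moment. For rotation-invariant signals and for $\pm1$ sources we do so for the whole sequential procedure. The main work is a lower bound: we construct directions that fit the noise as well as the outer bound allows.

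Our upper bound follows [MZ22]. The construction is a form of Bolthausen's iteration [Bol14], close to the first stage of the algorithm in [MZ24]. Such iterations converge only under a stability hypothesis, the de Almeida–Thouless condition. Vilucchio et al. [VDR+25] use that hypothesis to obtain exact asymptotics for non-convex generalised linear models, where it has to be checked case by case and can fail. Our new observation is that, for the Wasserstein index, global optimality forces the condition to hold for every signal law.

## 2 Set-up

We write $\Phi$ for the standard Gaussian law and its distribution function, and $\varphi$ for its density. The letter $Z$ denotes a standard Gaussian variable independent of the signal.

**Assumption 1.** The data are $n$ independent copies of $X=(\xi,\eta)\in U\oplus W=\mathbb R^k\oplus\mathbb R^{p-k}$. The law of $\xi$ is fixed and $\mathbb E\|\xi\|^2<\infty$. The noise $\eta\sim N(0,I_{p-k})$ is independent of $\xi$. Finally, $p/n\to\gamma\in(0,\infty)$.

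The procedure is rotation equivariant, so these coordinates lose no generality. We call $\xi$ *standardised* if it has mean zero and identity covariance. We call it *$\sigma$-subgaussian* if $\mathbb P(|e^\top\xi|>t)\le2e^{-t^2/2\sigma^2}$ for every unit $e$ and $t>0$. The signals in [MMG23] are standardised and subgaussian. That paper also allows nearly Gaussian noise, so our lower bounds apply already in its most favourable case.

For a real random variable $Y$, let $d(Y)$ be the 2-Wasserstein distance from its law to $\Phi$. For $x\in\mathbb R^n$, let $d(x)$ be the same distance for the empirical law of its entries. These functions are 1-Lipschitz for the $L^2$ norm and for $\|x\|_n=\|x\|/\sqrt n$, respectively. We use two standard facts. The optimal coupling on the line is the comonotone one. Empirical laws of i.i.d. square-integrable variables converge in 2-Wasserstein distance.

**Definition 1.** Let $\mathbf X=(\Xi,G)$ be the data matrix, split into signal and noise columns, and put $d_n(v)=d(\mathbf Xv)$. The direction $\hat v_j$ maximises $d_n$ over unit vectors orthogonal to $\hat v_1,\dots,\hat v_{j-1}$.

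Limits of random quantities are in probability, and "with high probability" means with probability tending to one. With high probability $\|\mathbf X\|_{\rm op}/\sqrt n$, and hence the Lipschitz constant of $d_n$, is bounded by a constant.

**Definition 2.** For $u$ in the closed unit ball of $U$, put
$$r(u)=\sqrt{1-\|u\|^2},\qquad D(u)=d\big(u^\top\xi+r(u)Z\big),\qquad \Lambda(u)=D(u)+\sqrt\gamma\,r(u).$$
Let $V_\gamma=\max\Lambda$, let $M_\gamma$ be the set of maximisers, and let $\kappa=\max D$.

Thus $D(u)$ is the population index of a unit direction with signal component $u$, and $r(u)$ is the length of its noise component. Adding the same Gaussian to both sides of a coupling gives $D(u)\le\|u\|D(u/\|u\|)$. Hence $\kappa$ is attained on the unit sphere of $U$, and
$$D(u)\le\kappa\|u\|.\tag{1}$$

## 3 Main results

Fitting the noise can move a projection by at most $\sqrt\gamma\,r(u)$, so $\Lambda$ is an asymptotic upper bound for the empirical index. To attain it, all of that displacement must point directly away from the Gaussian. The following proposition is the reason this can be done at a maximiser of $\Lambda$.

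**Proposition 1.** Suppose that $V_\gamma>\sqrt\gamma$, and let $u\in M_\gamma$ have $r=r(u)>0$. Put $Y=u^\top\xi+rZ$ and $D=D(u)$. Let $T$ be the increasing map with $T(Y)\sim\Phi$, and let $\psi(x)=x-T(x)$. Then
$$r^2\,\mathbb E\psi'(Y)^2<\mathbb E\psi(Y)^2=D^2,\tag{2}$$
$$d\Big(Y+\frac{r\sqrt\gamma}{D}\psi(Y)\Big)=V_\gamma.\tag{3}$$

Equation (3) identifies the required displacement. Inequality (2) is the stability condition that lets us realise it in the sample.

**Theorem 1 (Exact value and error).** Under Assumption 1, $d_n(\hat v_1)\to V_\gamma$. Any data-dependent unit vectors $v$ with $d_n(v)\to V_\gamma$ satisfy
$$\operatorname{dist}(\Pi_Uv,M_\gamma)\to0.$$
For all but countably many $\gamma$, the function $r$ takes a single value $r_\gamma$ on $M_\gamma$, and so $\|\Pi_W\hat v_1\|\to r_\gamma$.

If the law of $\xi$ is rotation invariant, these conclusions hold for each of $\hat v_1,\dots,\hat v_k$.

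As a check, take $\xi\sim N(0,1+\theta)$ with $\theta>\sqrt\gamma$. Then $D=\sqrt{1+\theta(1-r^2)}-1$, and maximising $\Lambda$ gives
$$(1+V_\gamma)^2=(1+\theta)(1+\gamma/\theta),\qquad 1-r_\gamma^2=\frac{1-\gamma/\theta^2}{1+\gamma/\theta}.$$
These are the eigenvalue and overlap formulas of spiked PCA [Pau07]. The PCA threshold $\gamma=\theta^2$ extends to all signals as follows.

**Theorem 2 (Sharp threshold).** Under Assumption 1, define $\gamma_c\in[\kappa^2,\infty]$ by
$$\sqrt{\gamma_c}=\sup_{u\ne0}\frac{D(u)}{1-r(u)}.$$

1. If $\gamma<\gamma_c$, then $\|\Pi_U\hat v_1\|$ exceeds a positive constant with high probability.
2. If $\gamma>\gamma_c$, then $\|\Pi_U\hat v_j\|\to0$ and $d_n(\hat v_j)\to\sqrt\gamma$ for every fixed $j$.
3. If $\xi$ is standardised and $\sigma$-subgaussian, then $\gamma_c\le C\sigma^2\kappa^2$. Moreover, the constant in part 1 can be taken to be $c/\sigma^2$ for every $\gamma<\gamma_c$. Here $c,C>0$ are absolute.
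4. For arbitrarily large $\sigma$, some standardised $\sigma$-subgaussian signal has $\gamma_c\ge\sigma^2/64\ge\sigma^2\kappa^2/128$.

Part 2 limits any extension of the guarantees in [MMG23]. Above $\gamma_c$ the recovered directions miss the signal. Their indices also have the same limit as for pure noise, so no fixed cutoff on them estimates $k$. Part 3 shows that the overlap jumps at the threshold, unlike in PCA. Part 4 shows that the method can detect a unit-variance signal even when $p$ is a large multiple of $n$.

For $k=1$ the SNR of [MMG23] is infinite. The true error then depends on the fine structure of the signal law.

**Corollary 1 (Error at small $\gamma$).** Let $k=1$, and let $\xi$ be standardised and non-Gaussian. Write $r_\gamma=r(u)$ for any choice of $u\in M_\gamma$.

1. If $\xi$ has no atom, then $r_\gamma>0$ for every $\gamma>0$.
2. If $\xi$ has an atom and $\gamma$ is small enough, then $\hat v_1\in U$ exactly, with high probability.
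3. Suppose $\xi$ has density $f$ and distribution function $F$, and put $J=\int f^2/\varphi(\Phi^{-1}(F))\in(0,\infty]$. Then
$$\lim_{\gamma\to0}\frac{r_\gamma}{\sqrt\gamma}=\frac{\kappa}{J-1+\kappa^2/2}.$$

The condition $\gamma<\kappa^2$ guarantees a positive overlap for every signal. The next example shows that its constant cannot be raised.

**Corollary 2 (All or nothing for binary sources).** Let $\xi$ be uniform on $\{-1,1\}^k$. Then
$$\gamma_c=\kappa^2=2-2\sqrt{2/\pi}=0.4042\ldots$$
If $\gamma<\gamma_c$, then with high probability $\hat v_1,\dots,\hat v_k$ are exactly the coordinate vectors of $U$, up to order and sign. If $\gamma>\gamma_c$, all of them are asymptotically orthogonal to $U$.

The proposition and theorems are proved in Section 5, and the corollaries in Appendices A and B.

## 4 Conclusion

The limiting behaviour of the leading direction is given by a $k$-dimensional maximisation, which yields both its error and its failure threshold. The threshold is a limit of this estimator rather than of the statistical problem: a single binary source can be recovered from $p+1$ observations by lattice methods [ZSWB22].

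Two questions remain. Below the threshold, we have not determined the later directions for general signals. We have also not treated sample-whitened data, for which the singular directions that dominate above $\gamma_c$ lose their advantage.

## 5 Proofs

### 5.1 Proof of Proposition 1

Since $\Lambda(u)>\sqrt\gamma=\Lambda(0)$, we have $a:=\|u\|>0$ and
$$D>\sqrt\gamma\,(1-r).\tag{4}$$

*A bound on the slope.* The function $\mathcal I=\varphi\circ\Phi^{-1}$ is concave. Let $f_Y$ and $F_Y$ be the density and distribution function of $Y$. By Jensen's inequality,
$$rf_Y(x)=\mathbb E\,\mathcal I\Big(\Phi\Big(\frac{x-u^\top\xi}{r}\Big)\Big)\le\mathcal I(F_Y(x)).$$
As $T=\Phi^{-1}\circ F_Y$, this gives the classical estimate (compare [BL96])
$$0<T'=f_Y/\mathcal I(F_Y)\le1/r.\tag{5}$$

*Stationarity.* Put $Y_\theta=(u^\top\xi/a)\cos\theta+Z\sin\theta$, so that $Y=Y_{\theta_0}$ with $\theta_0=\arcsin r$. Let $\Theta$ be a primitive of $T$, and let $\Theta^*$ be its convex conjugate. We have $xz\le\Theta(x)+\Theta^*(z)$, with equality at $z=T(x)$. Therefore
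$$d(Y_\theta)^2\ge Q(\theta):=\mathbb EY_\theta^2+1-2\mathbb E\Theta(Y_\theta)-2\mathbb E\Theta^*(Z),$$
with equality at $\theta_0$. By (5), all terms are finite and $Q$ is differentiable.

Because $u$ maximises $\Lambda$, the function $\sqrt{Q(\theta)}+\sqrt\gamma\sin\theta$ has a local maximum at $\theta_0$. At that point $\partial_\theta Y_\theta=(Z-rY)/a$, so
$$\frac{\mathbb E[\psi(Y)(Z-rY)]}{aD}+a\sqrt\gamma=0.$$
Gaussian integration by parts in $Z$ turns this into
$$r\big(\mathbb E[Y\psi(Y)]-\mathbb E\psi'(Y)\big)=(1-r^2)\sqrt\gamma\,D.\tag{6}$$

*Stability.* Now integrate by parts in the Gaussian variable $T(Y)$. This is allowed because $T^{-1}$ is increasing, continuously differentiable and in $L^2(\Phi)$. It gives $\mathbb E[T(Y)\psi(Y)]=\mathbb E[1/T'(Y)]-1$. Since $Y=\psi(Y)+T(Y)$,
$$\mathbb E[Y\psi(Y)]-\mathbb E\psi'(Y)=D^2+\mathbb E\Big[\frac1{T'(Y)}-2+T'(Y)\Big]=D^2+\mathbb E\frac{\psi'(Y)^2}{T'(Y)}.\tag{7}$$
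Using (5), then (6) and (7), and finally (4), we obtain
$$r^2\,\mathbb E\psi'(Y)^2\le r\,\mathbb E\frac{\psi'(Y)^2}{T'(Y)}=(1-r^2)\sqrt\gamma\,D-rD^2<(1+r)D^2-rD^2=D^2.$$
This proves (2).

*The displaced law.* Put $\tau=r\sqrt\gamma/D$. By (5) and (4), the derivative of $x+\tau\psi(x)$ is at least $1-\sqrt\gamma(1-r)/D>0$. So $Y+\tau\psi(Y)$ is comonotone with $T(Y)$. Its distance from $\Phi$ is therefore $\|(1+\tau)\psi(Y)\|_2=D+r\sqrt\gamma$, which proves (3). ∎

### 5.2 Proof of Theorem 1

We need two lemmas. The first is a version of the outer bound of [MZ22].

**Lemma 1.** Let $F:\mathbb R^n\to\mathbb R$ be a possibly random function, independent of $G$, that is $(L+o_P(1))$-Lipschitz for $\|\cdot\|_n$. Let $g\sim N(0,I_n)$ be independent of both. Then
$$\max_{\|w\|=1}F(Gw)\le F(g)+L\sqrt\gamma+o_P(1).$$

*Proof.* Condition on $F$ and scale its Lipschitz constant to one. Let $h\sim N(0,I_{p-k})$ be independent of $g$. Gordon's min–max inequality [Gor88, TOH15] states that, for compact $K\subset\mathbb R^n$ and with $w,\lambda$ ranging over unit vectors,
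$$\mathbb P\Big(\min_{w,\,x\in K}\max_\lambda\lambda^\top(Gw-x)\le0\Big)\le2\,\mathbb P\Big(\min_{w,\,x\in K}\max_\lambda\{\lambda^\top(g-x)+h^\top w\}\le0\Big).$$
Equivalently,
$$\mathbb P(Gw\in K\text{ for some unit }w)\le2\,\mathbb P(\operatorname{dist}(g,K)\le\|h\|).$$
This extends to closed $K$ by exhaustion. Take $K=\{F\ge\mathbb EF(g)+\sqrt\gamma+\delta\}$. By Gaussian concentration, $F(g)-\mathbb EF(g)\to0$ and $\|h\|/\sqrt n\to\sqrt\gamma$. So the right side tends to zero, uniformly in $F$. ∎

The second lemma describes projections that are present in the sample. It is proved in Appendix C.

**Lemma 2.** Let $g_0\sim N(0,I_k)$ and $g_1,\dots,g_m\sim N(0,1)$ be independent of each other and of $\xi$. Let $L_1,\dots,L_m$ be orthonormal in $L^2$, with $L_j$ a function of $(\xi,g_0,\dots,g_{j-1})$. Then there are random orthonormal $w_1,\dots,w_m\in W$ such that, uniformly over bounded $(u,c)\in U\times\mathbb R^m$,
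$$d_n\Big(u+\sum_jc_jw_j\Big)\to d\Big(u^\top\xi+\sum_jc_j(g_j+\sqrt\gamma L_j)\Big).$$

*Proof of Theorem 1.* **Upper bound.** For fixed $u$, apply Lemma 1 to $F(x)=d(\Xi u+r(u)x)$. Here $L=r(u)$ and $F(g)\to D(u)$. Taking finite nets of the hemisphere $\{(u,r(u))\}$ gives
$$\sup_{\|v\|=1}\{d_n(v)-\Lambda(\Pi_Uv)\}\le o_P(1).\tag{8}$$
Since $\Lambda$ is continuous, (8) also shows that $d_n(v)\to V_\gamma$ implies $\operatorname{dist}(\Pi_Uv,M_\gamma)\to0$.

The value $V_\gamma$ is convex as a function of $\sqrt\gamma$, and $r(u)$ is a subgradient for every $u\in M_\gamma$. So $r$ is constant on $M_\gamma$ for all but countably many $\gamma$. It remains to prove the lower bounds on $d_n(\hat v_j)$.

**Boundary cases.** Fix $j$. By the Marchenko–Pastur law, the $j$ largest singular values of $G/\sqrt n$ are at least $1+\sqrt\gamma-o_P(1)$. The span of the corresponding right singular vectors contains a unit vector orthogonal to $\hat v_1,\dots,\hat v_{j-1}$. Since $d(x)\ge\|x\|_n-1$,
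$$d_n(\hat v_j)\ge\sqrt\gamma-o_P(1).\tag{9}$$
This settles the case $V_\gamma=\sqrt\gamma$.

If $M_\gamma$ contains a unit vector $u$, then $d_n(u)\to V_\gamma$. For rotation-invariant $\xi$ this holds uniformly on the unit sphere of $U$, which contains an admissible vector at every step $j\le k$.

**The construction.** In the remaining case, take $u=ae\in M_\gamma$ with $\|e\|=1$ and $0<a<1$. We use the notation of Proposition 1 and put
$$h(\xi,z)=\psi(u^\top\xi+rz)/D.$$
By (2), $\mathbb Eh(\xi,Z)^2=1$ and $\vartheta:=\mathbb E(\partial_zh(\xi,Z))^2<1$.

Let $B,B'$ be jointly Gaussian standard variables with correlation $q$, independent of $\xi$. Expand $h=\sum_mh_m(\xi)\mathrm{He}_m(z)$ in orthonormal Hermite polynomials. Since $1-q^m\le m(1-q)$,
$$\|h(\xi,B)-h(\xi,B')\|_2^2=2\sum_m(1-q^m)\,\mathbb Eh_m^2\le\vartheta\|B-B'\|_2^2.\tag{10}$$

Start from $B_0=e^\top g_0$ and define
$$H_{t+1}=h(\xi,B_t),\qquad B_{t+1}=\iota H_{t+1}.$$
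Here $\iota$ is the linear isometry $L_j\mapsto g_j$, built as the recursion proceeds. Whenever a new $H_t$ lies outside the span of the current $L_j$, we append its normalised Gram–Schmidt residual to that list and introduce a fresh Gaussian $g_j$ for it. The resulting $L_j$ satisfy the hypothesis of Lemma 2.

The $B_t$ are jointly Gaussian, standard and independent of $\xi$. By (10) and the isometry,
$$\|H_{t+1}-H_t\|_2\le2\vartheta^{(t-1)/2}.$$
Write $H_t=\sum_jc_jL_j$, so that $\|c\|=1$. By Lemma 2, the index of the unit vector $u+r\sum_jc_jw_j$ tends to
$$d\big(u^\top\xi+rB_t+r\sqrt\gamma H_t\big).$$
If $H_t$ is replaced here by $H_{t+1}=h(\xi,B_t)$, the value is exactly $V_\gamma$, by (3). So the limit is at least $V_\gamma-2\sqrt\gamma\,\vartheta^{(t-1)/2}$. Letting $t\to\infty$ proves $d_n(\hat v_1)\to V_\gamma$.

**Rotation-invariant signals.** Now $ae\in M_\gamma$ for every unit $e\in U$, and $\psi$ is odd and does not depend on $e$. Fix $t$. Run the recursion simultaneously, with one common isometry $\iota$, for all $e$ in a finite symmetric $\delta$-net of the sphere.

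The coefficient vector $c(e)$ of $H_t$ is odd in $e$. Since $\psi$ is Lipschitz and $\iota$ is an isometry, induction gives $\|c(e)-c(e')\|\le C_t\|e-e'\|$, with $C_t$ independent of the net. For an arbitrary unit $e$, let $\tilde c(e)$ be the average of $c(e')$ over net points, with weights proportional to $(2\delta-\|e-e'\|)_+$. Then
$$v(e)=ae+r\sum_i\tilde c_i(e)w_i$$
is continuous and odd. It lies within $O_t(\delta)$ of one of the unit vectors constructed above.

For $j\le k$, the Borsuk–Ulam theorem gives an $e$ for which $v(e)$ is orthogonal to $\hat v_1,\dots,\hat v_{j-1}$. Hence
$$d_n(\hat v_j)\ge V_\gamma-2\sqrt\gamma\,\vartheta^{(t-1)/2}-O_t(\delta)-o_P(1).$$
Let $\delta\to0$ and then $t\to\infty$. ∎

### 5.3 Proof of Theorem 2

**Parts 1 and 2.** We have $\Lambda(u)-\Lambda(0)=D(u)-\sqrt\gamma(1-r(u))$. So the compact set $M_\gamma$ omits $0$ if $\gamma<\gamma_c$, and equals $\{0\}$ if $\gamma>\gamma_c$. Now apply Theorem 1 and (9).

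**Part 3.** Peyre's inequality [Pey18] states that $d_{W_2}(\mu,\nu)\le2\|\nu-\mu\|_{\dot H^{-1}(\mu)}$. In particular, a law with density $1+\sum_{m\ge1}f_m\mathrm{He}_m$ relative to $\Phi$ has squared distance at most $4\sum_mf_m^2/m$ from $\Phi$.

Write $u=ae$ with $\|e\|=1$, and put $y=e^\top\xi$ and $b_m=\mathbb E\,\mathrm{He}_m(y)$. Standardisation gives $b_1=b_2=0$. By Mehler's formula the law of $ay+r(u)Z$ has $f_m=a^mb_m$, so
$$D(u)^2\le4\sum_{m\ge3}a^{2m}b_m^2/m\tag{11}$$
whenever $\sum_ma^m\mathbb E|\mathrm{He}_m(y)|<\infty$.

Couple $y$ optimally with a standard Gaussian $Z'$, and put $y_s=sy+(1-s)Z'$. Unit variance forces $\sigma\ge1/2$. The formula $\mathrm{He}_m(x)=\mathbb E(x+iZ)^m/\sqrt{m!}$ and the subgaussian moment bounds then give $\|\mathrm{He}_m(y_s)\|_2\le(C\sigma)^m$. Since $\mathrm{He}_m'=\sqrt m\,\mathrm{He}_{m-1}$, integrating over $s\in[0,1]$ yields
$$|b_m|\le\kappa\sqrt m\,(C\sigma)^{m-1}.$$
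Use (11) for $a\le1/(2C\sigma)$ and (1) for larger $a$. This gives
$$D(u)\le C'\kappa\min(a,\sigma^2a^3)\le C'\kappa\sigma a^2.\tag{12}$$
As $1-r(u)\ge a^2/2$, we get $\sqrt{\gamma_c}\le2C'\sigma\kappa$.

Now let $\gamma<\gamma_c$ and $u\in M_\gamma$, so that $a>0$ and $\kappa>0$. Since $V_\gamma\ge\max(\kappa,\sqrt\gamma)$,
$$D(u)=V_\gamma-\sqrt\gamma\,r(u)\ge V_\gamma(1-r(u))\ge\kappa a^2/2.$$
Comparing with (12) gives $a\ge1/(2C'\sigma^2)$, and Theorem 1 applies.

**Part 4.** Let $\xi=\pm R$ with probability $1/(2R^2)$ each, and $\xi=0$ otherwise. This signal is standardised, has $\kappa^2\le2$, and is $\sigma$-subgaussian with $\sigma=R/(2\sqrt{\log R})$.

Take $u=a=2/\sigma$ and $\ell=aR/2=2\sqrt{\log R}$. The map $x\mapsto(|x|-\ell)_+$ is 1-Lipschitz, and $\mathbb E(|Z|-\ell)_+^2\le e^{-\ell^2/2}=R^{-2}$. So for large $R$,
$$D(u)\ge\big\|(|a\xi+r(u)Z|-\ell)_+\big\|_2-\big\|(|Z|-\ell)_+\big\|_2\ge\frac a{2\sqrt2}-\frac1R\ge\frac a4.$$
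Since $1-r(u)\le a^2$, we obtain $\sqrt{\gamma_c}\ge1/(4a)=\sigma/8$. ∎

## A Proof of Corollary 1

For a standardised real variable $y$ with distribution function $F$, put
$$K(y,z)=\Phi^{-1}\big(F(y-)+(F(y)-F(y-))\Phi(z)\big),\qquad \bar K(z)=\mathbb EK(y,z),\qquad c_0=\mathbb E[Z\bar K(Z)].$$
The variable $K(y,Z)$ is standard Gaussian and comonotone with $y$. If $y$ has an atom, then $\bar K$ is strictly increasing and $c_0>0$.

Let $N_0=\mathbb E[yK(y,Z)]=1-d(y)^2/2$. Coupling with $K(y,Z)$ gives
$$d\big(\sqrt{1-r^2}\,y+rZ\big)^2\le2-2N_0\sqrt{1-r^2}-2c_0r.\tag{13}$$
So an atom creates a corner in the population index. The next lemma shows that the corner survives sampling.

**Lemma 3.** Let $\xi$ be standardised and let $e\in U$ be a unit vector. Suppose that $y=e^\top\xi$ has an atom, is independent of $\xi-ye$, and satisfies $d(y)\sqrt\gamma<c_0$. Then there is $\theta_0>0$ such that, with high probability, $e$ is the unique maximiser of $d_n$ among unit vectors within angle $\theta_0$ of $e$.

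*Proof.* Put $\mathbf y=\Xi e$ and $\langle x,x'\rangle_n=x^\top x'/n$. For every $x\in\mathbb R^n$,
$$d(x)^2=\|x\|_n^2+1-2\max_z\langle z,x\rangle_n,$$
where $z$ ranges over the rearrangements of the numbers $n\int_{(i-1)/n}^{i/n}\Phi^{-1}$. Let $\mathcal Z$ be the set of maximisers for $x=\mathbf y$, and define
$$A(x)=\max_{z\in\mathcal Z}\langle z-\mathbf y,x\rangle_n.$$
Since $\|z\|_n\le1$, the function $A$ is $d(\mathbf y)$-Lipschitz. With high probability, for all unit $v'\perp e$ and $\theta\in[0,\pi/2]$, restricting the maximum to $\mathcal Z$ gives
$$d_n(e\cos\theta+v'\sin\theta)^2\le d_n(e)^2-2A(\mathbf Xv')\sin\theta+C\theta^2.$$
It is therefore enough to bound $A(\mathbf Xv')$ below by a positive constant.

Fix $u'\in U\cap e^\perp$ and $r'\ge0$ with $\|u'\|^2+r'^2=1$. Put $Y'=u'^\top\xi+r'Z$. Take a standard Gaussian $Z'$ comonotone with $Y'$, with $(Y',Z')$ independent of $y$. In an i.i.d. sample of these variables, arrange $z$ in the order of the values $K(y_i,Z_i')$. This arrangement belongs to $\mathcal Z$ and is within $o_P(1)$ of those values in $\|\cdot\|_n$. Hence
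$$A(\Xi u'+r'g)\ge\beta-o_P(1),\qquad\beta=\mathbb E[Y'\bar K(Z')].$$

The number $\beta$ is positive, because it is the covariance of two nonconstant comonotone variables. The rearrangement inequality also gives $\beta\ge\mathbb E[Y'\bar K(Z)]=r'c_0$. Applying Lemma 1 to $-A(\Xi u'+r'x)$ yields
$$\min_{\|w\|=1}A(\Xi u'+r'Gw)\ge\beta-r'd(y)\sqrt\gamma-o_P(1).$$
The constant on the right is positive for every $(u',r')$. The left side is Lipschitz in $(u',r')$, so compactness gives a uniform positive bound. ∎

*Proof of Corollary 1.* Take $y=\xi$. For $u\in M_\gamma$ and $r=r(u)$, inequality (1) gives $\kappa\sqrt{1-r^2}+\sqrt\gamma\,r\ge\kappa$. Thus
$$r_\gamma\le2\sqrt\gamma/\kappa.\tag{14}$$
Write $Y_r=\sqrt{1-r^2}\,\xi+rZ$, with density $f_r$ and distribution function $F_r$.

**Part 1.** If $F$ is continuous, then $F_r\to F$ uniformly as $r\to0$. So the Gaussian variables $Z_r=\Phi^{-1}(F_r(Y_r))$ converge to $\Phi^{-1}(F(\xi))$ in probability, and hence in $L^2$. The limit is independent of $Z$. Therefore
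$$\mathbb E[Y_rZ_r]\le N_0+r\,\mathbb E[ZZ_r]=N_0+o(r).$$
It follows that $d(Y_r)\ge\kappa-o(r)$, so $r=0$ does not maximise $\Lambda$.

**Part 2.** By (13), $d(Y_r)^2\le\kappa^2-2c_0r+2r^2$, and so $d(Y_r)\le\kappa-r(c_0-r)/\kappa$. Together with (14), this gives $M_\gamma=\{\pm1\}$ for small $\gamma$. Theorem 1 and Lemma 3 complete the proof.

**Part 3.** For small $\gamma$, part 1 and (14) allow us to use (6). Unit variance gives $\mathbb E[Y\psi(Y)]=D^2/2$. Thus, at $r=r_\gamma$,
$$r\,(J_r-1+D^2/2)=(1-r^2)\sqrt\gamma\,D,\qquad J_r=\mathbb ET'(Y_r)=\int\frac{f_r^2}{\mathcal I(F_r)}.$$
The bracket is at least $D^2$, by (7).

Since $\mathcal I$ is concave, $(s,t)\mapsto s^2/\mathcal I(t)$ is jointly convex. Jensen's inequality therefore gives $J_r\le J/\sqrt{1-r^2}$. Since $f_r\to f$ in $L^1$, Fatou's lemma gives $\liminf_{r\to0}J_r\ge J$. Finally, $r_\gamma\to0$ and $D\to\kappa$ as $\gamma\to0$, and the formula follows. ∎

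## B Proof of Corollary 2

**One source.** Here $N_0=\sqrt{2/\pi}$ and $\kappa^2=2-2N_0$. Write $D_1(r)=d(\sqrt{1-r^2}\,\xi_1+rZ)$. We claim that
$$D_1(r)<\kappa(1-r)\qquad(0<r<1).\tag{15}$$

By symmetry, $c_0=\int_0^1\Phi^{-1}(t)\,\Phi^{-1}(\frac{1+t}2)\,dt$. Both factors are increasing. By Chebyshev's integral inequality, replacing them by their averages over eight equal intervals can only lower the integral. The averages follow from $\mathcal I'=-\Phi^{-1}$ and a normal table. To within $0.001$, they are:

| Interval | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| First factor | −1.647 | −0.895 | −0.491 | −0.158 | 0.158 | 0.491 | 0.895 | 1.647 |
| Second factor | 0.078 | 0.237 | 0.403 | 0.580 | 0.778 | 1.013 | 1.326 | 1.968 |

The mean of the products exceeds $0.552$, and rounding changes it by less than $0.002$. So $c_0>0.55$.

For $0<r\le0.6$, inequality (13) reduces (15) to the positivity of
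$$N_0\sqrt{1-r^2}+0.55r-1+(1-N_0)(1-r)^2.$$
This function vanishes at $0$ and exceeds $0.0006$ at $0.6$. It is concave, since its second derivative is at most $2-3N_0<0$. So it is positive on $(0,0.6]$.

For $0.6\le r<1$, use (11) with $\rho=1-r^2$. The odd coefficients vanish, and
$$b_4^2=\tfrac16,\qquad b_6^2=\tfrac{16}{45},\qquad b_8^2=\tfrac{121}{280}.$$
The inequality $|\mathrm{He}_m(x)|\le e^{x^2/4}$ of [Ind61] gives $b_m^2\le\sqrt e$ for all $m$. Hence
$$D_1(r)^2\le\frac{\rho^4}6+\frac{32\rho^6}{135}+\frac{121\rho^8}{560}+\frac{2\sqrt e}5\,\frac{\rho^{10}}{1-\rho^2}.$$
At $r=0.6$ the right side is below $0.0633$, whereas $\kappa^2(1-r)^2>0.0646$. For $m\ge4$, the ratio $\rho^m/(1-r)^2=(1+r)^m(1-r)^{m-2}$ is decreasing on $[1/3,1)$. This proves (15).

**Several sources.** Let $a=\|u\|>0$ and $r=r(u)$. With independent standard Gaussians $Z_j$, the variable $u^\top\xi+rZ$ has the law of
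$$\sum_j\frac{u_j}a\,(a\xi_j+rZ_j).$$
Couple each bracket optimally with a standard Gaussian $Z_j'$, independently over $j$, as in [Tan73, MMG23]. The errors are independent and centred, so $D(u)\le D_1(r)$. In particular $\kappa$ is the same as for one source, and (15) gives $\gamma_c=\kappa^2$.

When $a=1$, equality $D(u)=\kappa$ requires $\sum_ju_j\operatorname{sign}Z_j'$ and $\sum_ju_jZ_j'$ to be comonotone. This fails if $u$ has two nonzero coordinates. To see this, assume that all $u_j\ge0$ and $u_1,u_2>0$. With positive probability, all signs are positive and the second sum is below $1$. Also with positive probability, only $Z_2'$ is negative and the second sum is above $1$. The first sum is larger on the former event than on the latter.

Now let $\gamma<\kappa^2$. For $r>0$, (15) gives $\Lambda(u)\le\kappa(1-r)+\sqrt\gamma\,r<\kappa$. So $M_\gamma$ consists of the signed coordinate vectors. Moreover $\kappa\sqrt\gamma<\kappa^2<c_0$. By Theorem 1 and Lemma 3, $\hat v_1$ equals a signed coordinate vector with high probability.

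On the orthogonal complement of any set of coordinate vectors, the data follow the same model with fewer sources. A union bound over these finitely many sets gives the claim for $\hat v_2,\dots,\hat v_k$. The case $\gamma>\kappa^2$ is part 2 of Theorem 2. ∎

## C Proof of Lemma 2

We use the Gaussian conditioning technique of [Bol14]. Attach an independent copy of $g_0$ to each observation. We construct orthonormal $\lambda_j\in\mathbb R^n$, orthonormal $w_j\in W$ and vectors $\mathbf g_j\in\mathbb R^n$. Let $P_j$ and $Q_j$ project onto the orthogonal complements of $\lambda_1,\dots,\lambda_j$ and of $w_1,\dots,w_j$, respectively. Step $j$ is as follows.

1. Evaluate $L_j$ row by row on the signal, the copies of $g_0$ and $\mathbf g_1,\dots,\mathbf g_{j-1}$, obtaining $\ell_j\in\mathbb R^n$. Let $\lambda_j$ be the direction of $P_{j-1}\ell_j$. If this vector vanishes, take any unit vector in the range of $P_{j-1}$.
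2. Reveal $Q_{j-1}G^\top\lambda_j$, and write it as $\chi_jw_j$ with $\chi_j>0$ and $\|w_j\|=1$.
3. Reveal $P_jGw_j$. Add an independent standard Gaussian vector in the span of $\lambda_1,\dots,\lambda_j$, and call the result $\mathbf g_j$.

By induction, given everything revealed before step $j$, the block $P_{j-1}GQ_{j-1}$ is a standard Gaussian matrix between the corresponding subspaces. Indeed, step $j$ reveals one row of this block and then one column of what remains, which leaves $P_jGQ_j$ standard Gaussian.

Two facts follow. First, $\chi_j^2$ is chi-squared with $p-k-j+1$ degrees of freedom, so $\chi_j/\sqrt n\to\sqrt\gamma$. Second, $\mathbf g_j\sim N(0,I_n)$ is independent of the past. The rows of the signal, the copies of $g_0$ and the vectors $\mathbf g_j$ therefore form an i.i.d. sample of $(\xi,g_0,\dots,g_m)$.

By the law of large numbers, $\ell_i^\top\ell_j/n\to\delta_{ij}$. Hence $\|\sqrt n\lambda_j-\ell_j\|_n\to0$. For $i<j$, the vector $G^\top\lambda_i$ lies in the span of $w_1,\dots,w_i$, so $\lambda_i^\top Gw_j=0$. Consequently $Gw_j=\chi_j\lambda_j+P_jGw_j$, and
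$$\|Gw_j-\mathbf g_j-\sqrt\gamma\,\ell_j\|_n\to0.$$
Convergence of empirical laws now proves the lemma for each fixed $(u,c)$. Lipschitz continuity makes the convergence uniform on bounded sets. ∎
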